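\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb,bm}
\usepackage[margin=1in]{geometry}

\newcommand{\fdr}{\mathrm{FDR}}
\newcommand{\fnr}{\mathrm{FNR}}
\newcommand{\pfdr}{\mathrm{pFDR}}
\newcommand{\pfnr}{\mathrm{pFNR}}
\newcommand{\ba}{\bm{\alpha}}
\newcommand{\bb}{\bm{\beta}}
\newcommand{\tL}{\widetilde{\Lambda}}
\newcommand{\oN}{\overline{N}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]

\begin{document}

\title{\bf\Large The exact worst-case FDR of sequential step down procedures under arbitrary dependence, with application to uniformly larger step values}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We find the exact worst-case false discovery and nondiscovery rates (FDR, FNR) of the sequential step down procedure, for any step values, when the $J$ data streams are arbitrarily dependent. We do so by showing that $2J$ linear inequalities describe all the joint distributions its error counts can have. The previously known bound, due to Guo and Rao for fixed samples and to Hankin and Bartroff for sequential data, is attained only under a condition which we identify, and it can be too large by a factor of order $J$. We give a closed-form bound that is accurate up to an absolute constant for all step values. We then construct explicit step values which keep the same error guarantees, are never smaller than the rescaled Benjamini--Hochberg values used by those authors, and are larger by a factor of order $\log J$ at every fixed fraction of the ranks. The results extend to the positive FDR and to truncated and fixed-sample procedures.
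\end{abstract}

\section{Introduction}

How large can the false discovery rate (FDR) of a stepwise test of $J$ hypotheses be when nothing is known about dependence? For the step up procedure of Benjamini and Hochberg (1995, hereafter BH) the answer is known: Benjamini and Yekutieli (2001) bounded the inflation of the nominal level by $H_J=\sum_{j\le J}1/j$, and Guo and Rao (2008) showed that this bound is attained. For a step down procedure with step values $\ba$, Guo and Rao gave an upper bound $D(\ba)$. Hankin and Bartroff (2024, hereafter HB) extended it to the sequential step down procedure of Bartroff (2018). Their main result, Theorem~3.1, states that this procedure has $\fdr\le D(\ba)$ and false nondiscovery rate $\fnr\le D(\bb)$, where $\bb$ are the step values for acceptance. FDR control at level $q$ follows by using the step values $q\ba/D(\ba)$.

In this paper we replace these bounds by the exact worst case, under the same assumptions. First, we characterize the joint distributions of error counts that the procedure can produce. This yields a necessary and sufficient condition on $\ba,\bb$ for FDR and FNR control. Secondly, we evaluate the worst case through explicit formulas. For the Benjamini and Liu (1999) step values with parameter $q$, one of the two families recommended by HB, it is asymptotically at most $q/(1-q)$, although $D(\ba)\ge 1/4$. For the other family, the BH values, we find the largest valid scaling to first order. Thirdly, for any convex step values we construct a coordinatewise enlargement of $q\ba/D(\ba)$ with the same guarantee. The rescaled BH values all tend to zero as $J\to\infty$, whereas the enlarged value at rank $tJ$ has a positive limit for every $t\in(0,1)$.

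Optimizing over joint distributions in multiple testing goes back at least to Hart and Weiss (1997). Our starting point is the restriction on the ranks of false rejections in Guo and Rao (2008, Lemma~3.3), and our extremal distributions assign levels to randomly chosen null hypotheses, as in Lehmann and Romano (2005, Lemma~3.1). Gordon (2007, 2012) found exact worst cases of step down procedures for generalized familywise error rates and the expected number of false rejections. D\"ohler (2014) used linear programming to enlarge the rescaled constants of Romano and Shaikh (2006) for tail probabilities of the false discovery proportion, and raised the corresponding question for FDR. Theorem~\ref{thm:larger} gives such an enlargement.

That theorem spends the part of the error level left unused when few null hypotheses are true. This idea also underlies the improvements of step up procedures by Solari and Goeman (2017), Xu et al.\ (2025) and Ramdas (2026). The last two papers improve the Benjamini--Yekutieli procedure by closed testing of a fixed vector of $p$-values. We change only the step values, so decisions can still be made irrevocably as data arrive; we claim no pathwise comparison with those procedures. The reshaped step values of Blanchard and Roquain (2008) can also be of constant order at high ranks, at the cost of lowering other step values. The stopped e-BH procedure (Wang, Dandapanthula and Ramdas, 2025) needs no harmonic correction, but requires e-processes valid in the joint filtration of the streams, which we do not assume.

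Section~\ref{sec:setup} fixes notation. Sections~\ref{sec:untrunc} and~\ref{sec:trunc} treat untruncated and truncated procedures, and Table~\ref{tab:dir} locates the results. Section~\ref{sec:ex} gives examples and Section~\ref{sec:conc} concludes. All proofs are in the Appendix.

\begin{table}[ht]
\centering
\caption{Guide to the results}\label{tab:dir}
\medskip
\begin{tabular}{l|l}
Exact worst-case FDR and FNR & Theorem~\ref{thm:exact}\\
Closed form for general step values & Theorem~\ref{thm:closed}\\
The BH step values & Theorem~\ref{thm:bh}\\
Uniformly larger step values & Theorem~\ref{thm:larger}\\
pFDR and pFNR & Theorem~\ref{thm:pfdr}\\
Truncated and fixed-sample procedures & Theorem~\ref{thm:trunc}
\end{tabular}
\end{table}

\section{Set up}\label{sec:setup}

\subsection{Streams, Hypotheses, and Error Counts}

We work in the setting of HB. Write $[J]=\{1,\ldots,J\}$, where $J\ge2$, and let $\wedge$, $\vee$ and $x^+$ denote minimum, maximum and $x\vee0$. Stream $j\in[J]$ consists of observations $X^{(j)}_1,X^{(j)}_2,\ldots$ whose law is determined by a parameter $\theta^{(j)}$. Its null and alternative hypotheses $H^{(j)},G^{(j)}$ are disjoint sets which need not exhaust the parameter space. We call the null hypothesis \emph{true} if $\theta^{(j)}\in H^{(j)}$, \emph{false} if $\theta^{(j)}\in G^{(j)}$, and \emph{indifferent} otherwise. Let $m_0,m_1,m_2$ be the numbers of each kind.

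Suppose a procedure rejects $R$ null hypotheses and accepts the rest. Let $V$ count the true ones rejected, $W$ the false ones accepted, and $U$ the indifferent ones rejected. The remaining rejections and acceptances number
\begin{equation}\label{ST}
S=R-V=m_1-W+U,\qquad T=J-R-W=m_0-V+m_2-U.
\end{equation}
With $f(s,v)=v/\{(s+v)\vee1\}$, the error metrics are
\[
\fdr=Ef(S,V),\qquad \fnr=Ef(T,W),
\]
and their positive versions (Storey, 2002) are $\pfdr=E[f(S,V)\mid R>0]$ and $\pfnr=E[f(T,W)\mid R<J]$.

\subsection{Step Values and Test Statistics}\label{sec:stats}

\emph{Step values} are vectors $\ba$ with $0<\alpha_1\le\cdots\le\alpha_J\le1$. Put $\alpha_0=0$ and $\Delta_j=\alpha_j-\alpha_{j-1}$, and let $\alpha(\cdot)$ be the linear interpolation of $j\mapsto\alpha_j$ on $[0,J]$. We call $\ba$ \emph{convex} if $\Delta_2\le\cdots\le\Delta_J$. The BH values $qj/J$ and the Holm values $q/(J-j+1)$ are convex.

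Stream $j$ has a sequential statistic $\Lambda^{(j)}(n)$ with lower and upper critical values $A_k^{(j)},B_k^{(j)}$, $k\in[J]$. A strictly increasing transformation turns it into a standardized statistic $\tL^{(j)}(n)$ whose critical values
\[
a_1\le\cdots\le a_J\le b_J\le\cdots\le b_1
\]
are common to all streams. The statistics are \emph{implemented with step values} $\ba,\bb$ if, for all $j,k\in[J]$,
\begin{align}
P\big(\exists n:\ \tL^{(j)}(n)\ge b_k,\ \tL^{(j)}(n')>a_1\ \forall n'<n\big)&\le\alpha_k\quad\text{when }\theta^{(j)}\in H^{(j)},\label{typeI}\\
P\big(\exists n:\ \tL^{(j)}(n)\le a_k,\ \tL^{(j)}(n')<b_1\ \forall n'<n\big)&\le\beta_k\quad\text{when }\theta^{(j)}\in G^{(j)}.\label{typeII}
\end{align}
By a \emph{model} we mean any choice of streams, hypotheses, statistics, parameter values and joint distribution satisfying these conditions.

\section{Procedures controlling both types of error}\label{sec:untrunc}

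\subsection{The Sequential Step Down Procedure}\label{sec:proc}

The generic procedure of Bartroff (2018) and HB can be described one decision at a time. A stream is \emph{active} until its hypothesis is decided. Let $r$ and $r'$ be the current numbers of rejections and acceptances, both initially zero. At each time $n=1,2,\ldots$:
\begin{enumerate}
\item Take an observation from each active stream.
\item While the largest active $\tL^{(j)}(n)$ is at least $b_{r+1}$, reject its null hypothesis and increase $r$ by one.
\item While the smallest active $\tL^{(j)}(n)$ is at most $a_{r'+1}$, accept its null hypothesis and increase $r'$ by one.
\end{enumerate}
Ties are broken arbitrarily. The procedure ends when no stream is active, which, as in HB, we take to happen almost surely.

\subsection{The Exact Worst Case of FDR and FNR}

Throughout, $m$ stands for a number of true null hypotheses and $u=J-m$. The bound of Guo and Rao and of HB is
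\[
D(\ba,m)=m\left(\sum_{j=1}^{u+1}\frac{\Delta_j}{j}+u\sum_{j=u+2}^J\frac{\Delta_j}{j(j-1)}\right),\qquad D(\ba)=\max_{m\in[J]}D(\ba,m),
\]
with $D(\ba,0)=0$. Let
\[
Y_k(s,v)=v\wedge(k-s)^+,
\]
the number of elements of $\{s+1,\ldots,s+v\}$ that are at most $k$. Consider the conditions
\begin{align}
EY_k(S,V)&\le m_0\alpha_k\quad\text{for all }k\in[J],\label{C1}\\
EY_k(T,W)&\le m_1\beta_k\quad\text{for all }k\in[J].\label{C2}
\end{align}
Define $F(\ba,\bb,m_0,m_1)$ to be the maximum of $Ef(S,V)$ over the laws of $(V,W,U)$ on $\prod_{i=0}^2\{0,\ldots,m_i\}$ that satisfy \eqref{C1}--\eqref{C2}, with $S,T$ given by \eqref{ST}. Also let $\Omega_m=\{0,\ldots,u\}\times\{0,\ldots,m\}$ and
\begin{equation}\label{F}
F(\ba,m)=\max\big\{Ef(S,V):\ (S,V)\in\Omega_m,\ EY_k(S,V)\le m\alpha_k\ \text{for all }k\in[J]\big\},
\end{equation}
the maximum being over laws of $(S,V)$, and put $F(\ba)=\max_mF(\ba,m)$. Thus \eqref{F} is a linear program with $O(J^2)$ variables.

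\begin{theorem}\label{thm:exact}
Consider the sequential step down procedure implemented with arbitrary step values $\ba,\bb$.
\begin{enumerate}
\item A law on $\prod_{i=0}^2\{0,\ldots,m_i\}$ is the law of $(V,W,U)$ in some model with counts $m_0,m_1,m_2$ if and only if it satisfies \eqref{C1}--\eqref{C2}.
\item In every model,
\begin{align*}
\fdr&\le F(\ba,\bb,m_0,m_1)\le F(\ba,m_0)\le D(\ba,m_0),\\
\fnr&\le F(\bb,\ba,m_1,m_0)\le F(\bb,m_1)\le D(\bb,m_1).
\end{align*}
For all $m_0,m_1$, the first inequality in each line is attained by some model. The second is an equality when $m_1=0$ (for FDR) or $m_0=0$ (for FNR).
\item The procedure has $\fdr\le q_1$ and $\fnr\le q_2$ in every model if and only if $F(\ba)\le q_1$ and $F(\bb)\le q_2$.
\item For $1\le m<J$, we have $F(\ba,m)=D(\ba,m)$ if and only if
\[
m\alpha_{u+1}\le1\quad\text{and}\quad\Delta_{u+1}\ge\Delta_{u+2}\ge\cdots\ge\Delta_J.
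\]
\end{enumerate}
\end{theorem}

By Part~1, changing the objective gives the exact worst case of any other expected function of the error counts, such as a tail probability of the false discovery proportion. Guo and Rao already construct maximizers for their optimization problem, so we claim no novelty for the ``if'' half of Part~4. The ``only if'' half shows two ways in which $D$ is loose: when the increments of the step values grow, and when a maximizer would need total probability greater than one.

\subsection{Evaluating the Worst Case}

For $m\in[J]$ and real $x\in[1,u+1]$, let
\begin{equation}\label{K}
K(\ba,m,x)=m\left(\sum_{j=1}^{u}\frac{\Delta_j}{j\wedge x}+\frac{\alpha(u+xm/J)-\alpha_u}{x}\right),\qquad K(\ba,m)=\min_xK(\ba,m,x).
\end{equation}
Let $\psi(y)=y/(1+\sqrt y)^2$. This function is increasing, and $\psi(y)\sim y$ as $y\to0$.

\begin{theorem}\label{thm:closed}
Let $m\in[J]$.
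\begin{enumerate}
\item For all step values, $\psi\big(K(\ba,m)/3\big)\le F(\ba,m)\le K(\ba,m)$.
\item For convex step values,
\[
\psi\big(K(\ba,m)\big)\le F(\ba,m)\le K(\ba,m)\le K(\ba,m,u+1)\le D(\ba,m),
\]
and $F(\ba,m)=K(\ba,m)$ whenever $m\alpha_{u+1}\le1$.
\end{enumerate}
\end{theorem}

So $1\wedge K$ is always within an absolute constant factor of $F$. For convex step values the relative error vanishes as the error level tends to zero, uniformly in $J$ and $m$. Proposition~\ref{prop:ex} shows that $D$ has neither property.

For the BH values we can evaluate the full program, including the type~II conditions, without requiring the FDR to be small.

\begin{theorem}\label{thm:bh}
Let $\alpha_j=\rho_1j/J$ and $\beta_j=\rho_2j/J$, where $\rho_1,\rho_2\in(0,1]$.
\begin{enumerate}
\item For $m_0\ge1$, put $c=\rho_1m_0/J$ and $\kappa=(J-m_0+1)/(m_1+1)$. Then
\[
\frac{1-\kappa^{-c}}{1+2\rho_1}\le F(\ba,\bb,m_0,m_1)\le 1-\kappa^{-c}+3\rho_1+\rho_2\bm1\{m_1>0\}.
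\]
\item For fixed $q\in(0,1)$ and $J\to\infty$, the supremum of the $\rho_1$ for which $F(\ba)\le q$ is
\[
(1+o(1))\,\frac{\log\{1/(1-q)\}}{\log J},
\]
whereas $D(\ba)\le q$ requires $\rho_1\le(1+o(1))\,q/\log J$.
\end{enumerate}
\end{theorem}

The sharp correction for the step up procedure is $\rho_1=q/H_J$. Since $\log\{1/(1-q)\}>q$, stepping down permits step values that are larger at first order, which cannot be seen from $D$.

\subsection{Uniformly Larger Step Values}

When $m<J$, $D(\ba,m)$ is strictly increasing in every $\alpha_j$. Hence, if $D(\ba)=q$ is attained at some $m<J$, as it is for the rescaled BH values with $J\ge3$, then no step value can be raised without violating $D(\ba)\le q$. In contrast, \eqref{K} does not involve $\alpha_j$ for $j>2u+1$. The high ranks therefore matter only when $u$ is large, and then part of the level is unused. Define
\begin{align}
e_v&=\left(\frac{q}{(J-v)(J-v+1)}-\sum_{i=v+1}^J\frac{\Delta_i}{i(i-1)}\right)^+,&& v\in[J-1],\nonumber\\
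\ell(j)&=J-\max\{m\in[J]:m(m-1)<J(J-j+1)\},&& j\in[J],\nonumber\\
\alpha_j^*&=1\wedge\Big(\alpha_j+\sum_{v=1}^{\ell(j)}(v+1)e_v\Big),&& j\in[J].\label{star}
\end{align}

\begin{theorem}\label{thm:larger}
Fix $q\in(0,1)$, and let $\ba$ be convex with $D(\ba)\le q$.
\begin{enumerate}
\item The step values $\ba^*$ satisfy $F(\ba^*)\le q$ and $\alpha_j^*\ge\alpha_j$ for all $j$. The latter inequality is strict whenever $j\ge3J/4+2$ and $\alpha_j<1$.
\item If $J\to\infty$ and $\alpha_J\to0$, as for the BH values rescaled so that $D(\ba)=q$, then for each $t\in(0,1)$
\[
\alpha^*_{\lceil tJ\rceil}\to1\wedge q\phi(t),\qquad\text{where}\quad\phi(t)=\frac1{\sqrt{1-t}}-1+\frac12\log(1-t)\ge\frac{t^2}8.
\]
\item Any step values $\ba'$ which are coordinatewise at least the rescaled BH values and have $F(\ba')\le q$ satisfy
\[
\limsup_{J\to\infty}\alpha'_{\lceil tJ\rceil}\le qt\left(\frac1{(1-t)(1-\sqrt q)^2}-1\right).
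\]
\end{enumerate}
\end{theorem}

By Theorem~\ref{thm:exact}, applying \eqref{star} to the rescaled vectors of HB, at level $q_1$ for rejection and $q_2$ for acceptance, gives a procedure with $\fdr\le q_1$ and $\fnr\le q_2$ in every model. The bound in Part~3 is asymptotic to $qt^2/(1-t)$ as $q\to0$. In that limit, no valid enlargement can exceed ours at rank $tJ$ by more than the factor $8/(1-t)$.

\subsection{Control of pFDR and pFNR}

Definition \eqref{F} also makes sense for vectors with entries greater than one. The next result sharpens Theorem~3.2 of HB, whose bounds are $D(\ba)/\gamma_1$ and $D(\bb)/\gamma_2$.

\begin{theorem}\label{thm:pfdr}
Let $\gamma_1,\gamma_2\in(0,1]$. If $P(R>0)\ge\gamma_1$, then
\begin{equation}\label{pfdr}
\pfdr\le F(\ba/\gamma_1,m_0)\le F(\ba,m_0)/\gamma_1.
\end{equation}
For each $m_0<J$, the first inequality is attained by a model with $m_1=0$ and $P(R>0)=\gamma_1$. The symmetric statements hold for $\pfnr$, with $\bb$, $m_1$ and the condition $P(R<J)\ge\gamma_2$.
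\end{theorem}

In particular, the step values $\gamma_1\ba^*$ give $\pfdr\le q$ provided the resulting procedure has $P(R>0)\ge\gamma_1$.

\section{Truncated and fixed-sample procedures}\label{sec:trunc}

The \emph{rejective} procedure omits Step~3 of Section~\ref{sec:proc} and accepts whatever is still active after a truncation time $\oN$. No alternatives are specified, and \eqref{typeI}--\eqref{typeII} are replaced by
\begin{equation}\label{typeItr}
P\big(\tL^{(j)}(n)\ge b_k\text{ for some }n\le\oN\big)\le\alpha_k\quad\text{when }\theta^{(j)}\in H^{(j)}.
\end{equation}
We still write $S=R-V$. The classical step down procedure on $p$-values is the case $\oN=1$, $\tL^{(j)}(1)=-p_j$, $b_k=-\alpha_k$.

\begin{theorem}\label{thm:trunc}
Consider the rejective procedure implemented with step values $\ba$.
\begin{enumerate}
\item The attainable laws of $(S,V)$ are exactly the laws on $\Omega_{m_0}$ that satisfy \eqref{C1}. Hence the worst-case FDR is $F(\ba,m_0)$, and \eqref{pfdr} holds when $P(R>0)\ge\gamma_1$.
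\item If $\alpha_J<1$, the classical procedure attains $\fdr=F(\ba,m_0)$ with null $p$-values that are exactly uniform.
\item If the statistics $\Lambda^{(j)}$ are kept and the critical values $B_k^{(j)}$ are lowered, remaining nonincreasing in $k$, then on every sample path each rejected hypothesis is still rejected, and no later.
\end{enumerate}
\end{theorem}

Thus the step values \eqref{star}, with correspondingly lower critical values, give an FDR-controlling procedure that dominates the truncated procedure of HB on every sample path. For $\oN=1$ it dominates the procedure of Guo and Rao.

\section{Examples}\label{sec:ex}

Table~\ref{tab:bh} evaluates \eqref{star} for the BH values with $J=10$, the number of streams in the simulations of HB. Here the rescaled values are $qj/18.4$. The largest step value more than triples and none decreases.

\begin{table}[ht]
\centering
\caption{Rescaled BH values and their enlargement, as multiples of $q$, for $J=10$ and $q\le1/2$.}\label{tab:bh}
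\medskip
\begin{tabular}{c|cccccccccc}
$j$&1&2&3&4&5&6&7&8&9&10\\\hline
$\alpha_j/q$&.054&.109&.163&.217&.272&.326&.380&.435&.489&.543\\
$\alpha_j^*/q$&.054&.109&.163&.217&.272&.347&.479&.701&1.080&1.783
\end{tabular}
\end{table}

The resulting ratio of sample sizes can be unbounded. Let $J$ be even, let each stream consist of independent Bernoulli trials, and let $H^{(j)}$ say that the success probability is at most $e^{-\eta_j}$. Put $\Lambda^{(j)}(n)=n\eta_j$ until the first failure and $-1$ from then on. The critical values $\log(1/\alpha_k)$ satisfy \eqref{typeItr}. Suppose all success probabilities are one, half the streams have $\eta_j=\log(1/\alpha_1)$, and the rest have $\eta_j=1$. The first half stop at time one and, if $\oN$ is large enough, the rest stop at time $1\vee\lceil\log(1/\alpha_{J/2+1})\rceil$. This grows like $\log\log J$ for the rescaled BH values and stays bounded for $\ba^*$.

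The next two examples measure the gap between $D$ and $F$.

\begin{proposition}\label{prop:ex}
\begin{enumerate}
\item For $\ba=(\varepsilon,\ldots,\varepsilon,1)$, we have $\liminf_{\varepsilon\to0}D(\ba)/F(\ba)\ge J/4$.
\item For fixed $q\in(0,1)$ and the Benjamini--Liu step values
\[
\alpha_j=1-\left(1-\Big(1\wedge\frac{qJ}{J-j+1}\Big)\right)^{1/(J-j+1)},
\]
we have $D(\ba)\ge1/4$ once $J\ge1/q$, whereas $\limsup_{J\to\infty}F(\ba)\le q/(1-q)$.
\end{enumerate}
\end{proposition}

At $q=.05$, for example, rescaling by $D$ divides the Benjamini--Liu values by at least five, although without rescaling their worst-case FDR is asymptotically below $.053$.

\section{Conclusion}\label{sec:conc}

Theorems~\ref{thm:exact} and~\ref{thm:trunc} determine which step values control FDR and FNR under arbitrary dependence, so no better bound for these procedures follows from the marginal error conditions alone. Sharpness here is over all models. For a particular family of statistics, such as Gaussian likelihood ratios, the worst case may be smaller. We do not claim that $\ba^*$ is maximal, and the linear program \eqref{F} decides whether any proposed further increase is valid.

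\section*{References}
\begingroup\small
\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Bartroff, J. (2018). Multiple hypothesis tests controlling generalized error rates for sequential data. \emph{Statist. Sinica} 28, 363--398.

Benjamini, Y. and Hochberg, Y. (1995). Controlling the false discovery rate: a practical and powerful approach to multiple testing. \emph{J. Roy. Statist. Soc. B} 57, 289--300.

Benjamini, Y. and Liu, W. (1999). A step-down multiple hypotheses testing procedure that controls the false discovery rate under independence. \emph{J. Statist. Plann. Inference} 82, 163--170.

Benjamini, Y. and Yekutieli, D. (2001). The control of the false discovery rate in multiple testing under dependency. \emph{Ann. Statist.} 29, 1165--1188.

Blanchard, G. and Roquain, E. (2008). Two simple sufficient conditions for FDR control. \emph{Electron. J. Stat.} 2, 963--992.

D\"ohler, S. (2014). A sufficient criterion for control of some generalized error rates in multiple testing. \emph{Statist. Probab. Lett.} 92, 114--120. arXiv:1307.4394.

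Gordon, A. Y. (2007). Explicit formulas for generalized family-wise error rates and unimprovable step-down multiple testing procedures. \emph{J. Statist. Plann. Inference} 137, 3497--3512.

Gordon, A. Y. (2012). A sharp upper bound for the expected number of false rejections. \emph{Statist. Probab. Lett.} 82, 1507--1514.

Guo, W. and Rao, M. B. (2008). On control of the false discovery rate under no assumption of dependency. \emph{J. Statist. Plann. Inference} 138, 3176--3188.

Hankin, M. and Bartroff, J. (2024). Sequential FDR and pFDR control under arbitrary dependence, with application to pharmacovigilance database monitoring. arXiv:2406.01218.

Hart, S. and Weiss, B. (1997). Significance levels for multiple tests. \emph{Statist. Probab. Lett.} 35, 43--48.

Lehmann, E. L. and Romano, J. P. (2005). Generalizations of the familywise error rate. \emph{Ann. Statist.} 33, 1138--1154.

Ramdas, A. (2026). Anchored multiple testing: a transparent use of e-closure to improve FDR procedures. arXiv:2610.11279.

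Romano, J. P. and Shaikh, A. M. (2006). On stepdown control of the false discovery proportion. \emph{IMS Lecture Notes Monogr. Ser.} 49, 33--50.

Sion, M. (1958). On general minimax theorems. \emph{Pacific J. Math.} 8, 171--176.

Solari, A. and Goeman, J. J. (2017). Minimally adaptive BH: a tiny but uniform improvement of the procedure of Benjamini and Hochberg. \emph{Biom. J.} 59, 776--780.

Storey, J. D. (2002). A direct approach to false discovery rates. \emph{J. Roy. Statist. Soc. B} 64, 479--498.

Wang, H., Dandapanthula, S. and Ramdas, A. (2025). Anytime-valid FDR control with the stopped e-BH procedure. arXiv:2502.08539.

Xu, Z., Solari, A., Fischer, L., de Heide, R., Ramdas, A. and Goeman, J. (2025). Bringing closure to false discovery rate control: a general principle for multiple testing. arXiv:2509.02517.

\endgroup

\section*{Appendix}
\appendix

\section{Proof of Theorem~\ref{thm:exact}}\label{app:exact}

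Call a finite nonnegative measure $\nu$ on $\Omega_m$ \emph{feasible} if $\int Y_k\,d\nu\le m\alpha_k$ for all $k\in[J]$, and call $\int f\,d\nu$ its \emph{value}. A feasible measure of mass at most one becomes a feasible law with the same value when the missing mass is placed at $(0,0)$.

\begin{lemma}\label{lem:dual}
Let $w_1\ge\cdots\ge w_J\ge w_{J+1}=0$, and let $\nu$ be feasible. Then
\begin{equation}\label{abel}
\int\sum_{j=s+1}^{s+v}w_j\,d\nu(s,v)\le m\sum_{k=1}^J(w_k-w_{k+1})\alpha_k=m\sum_{j=1}^Jw_j\Delta_j.
\end{equation}
If in addition
\begin{equation}\label{wcond}
w_j\ge\frac1j\ \text{ for }j\le u,\qquad\sum_{d=1}^vw_{u+d}\ge\frac v{u+v}\ \text{ for }v\in[m],
\end{equation}
then $f(s,v)\le\sum_{j=s+1}^{s+v}w_j$ on $\Omega_m$, so the value of $\nu$ is at most $m\sum_jw_j\Delta_j$.
\end{lemma}

\begin{proof}
The identity $\sum_{j=s+1}^{s+v}w_j=\sum_k(w_k-w_{k+1})Y_k(s,v)$ gives \eqref{abel}. For the second claim let $v\ge1$ and $r=s+v$. Each index $j\le u\wedge r$ has $w_j\ge1/r$. If $r>u$, the indices $u+1,\ldots,r$ together contribute at least $(r-u)/r$. The sum is therefore at least $v/r$.
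\end{proof}

\emph{Part 1, necessity.} Suppose $H^{(j)}$ is the $r$th hypothesis rejected, at time $n$. Then $\tL^{(j)}(n)\ge b_r$. The stream survived Step~3 at all earlier times, so its statistic exceeded $a_1$ at those times. Hence the event in \eqref{typeI} occurs for this $j$ and every $k\ge r$.

The $d$th true null hypothesis to be rejected is preceded by $d-1$ true ones and at most $S$ others, so its rank is at most $S+d$. For each $k$, the event in \eqref{typeI} therefore occurs for at least $|\{d\in[V]:S+d\le k\}|=Y_k(S,V)$ true null hypotheses. Taking expectations gives \eqref{C1}. The same argument for acceptances gives \eqref{C2}.

\emph{Part 1, sufficiency.} Take $b_k=1-\log\alpha_k$, $a_k=\log\beta_k-1$ and $\tL^{(j)}(n)=X_n^{(j)}$, so that $a_J<b_J$. Draw $(V,W,U)$ from the given law and, independently, put the streams of each of the three kinds in uniformly random order. Define the first observations as follows.
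\begin{itemize}
\item The $d$th true stream takes the value $b_{S+d}$ if $d\le V$, and $a_1$ otherwise.
\item The $d$th false stream takes the value $a_{T+d}$ if $d\le W$, and $b_1$ otherwise.
\item The $d$th indifferent stream takes the value $b_1$ if $d\le U$, and $a_1$ otherwise.
\end{itemize}
All later observations equal $a_1$ in true streams and $b_1$ in the others.

At time one, $S$ streams that are not true are at $b_1$, and $V$ true streams are at $b_{S+1},\ldots,b_{S+V}$. Every other statistic is below $b_J$, so exactly these $S+V$ hypotheses are rejected. Of the rest, $T$ are at $a_1$ and $W$ are at $a_{T+1},\ldots,a_{T+W}$, so all are accepted. The error counts are thus $(V,W,U)$.

Given $k$, let $k'$ be the largest index with $\alpha_{k'}=\alpha_k$. For a true stream, the probability in \eqref{typeI} is
\[
P(X_1^{(j)}\ge b_k)=EY_{k'}(S,V)/m_0\le\alpha_{k'}=\alpha_k,
\]
and \eqref{typeII} follows in the same way. To complete the model, give each stream three parameter values, one of each kind, and attach the law just constructed to the value in force. Under the other two values let the stream be constant, equal to $a_1$ for the null value and $b_1$ otherwise. Then \eqref{typeI}--\eqref{typeII} hold for all parameter values, and the procedure always ends by time two.

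\emph{Parts 2 and 3.} By symmetry it is enough to treat FDR, and we may assume $m=m_0\ge1$. The first inequality and its attainment follow from Part~1. Dropping \eqref{C2} gives the second. If $m_1=0$, then $W=0$, \eqref{C2} is vacuous and $S=U$ ranges over $\{0,\ldots,u\}$, so the two programs coincide. For the third inequality apply Lemma~\ref{lem:dual} with
\begin{equation}\label{wD}
w_j^D=\frac1j\quad(j\le u+1),\qquad w_j^D=\frac u{j(j-1)}\quad(j\ge u+2),
\end{equation}
which satisfies \eqref{wcond} with equality. Part~3 follows from Part~2.

\emph{Part 4.} Here $u\ge1$, so $w^D$ is strictly decreasing and positive. If a feasible law has value $D(\ba,m)$, both inequalities of Lemma~\ref{lem:dual} are tight. Tightness of \eqref{abel} forces $EY_k(S,V)=m\alpha_k$ for all $k$, that is,
\[
P(S<j\le S+V)=m\Delta_j\quad\text{for all }j.
\]
Tightness of the pointwise inequality excludes points with $s<u$ and $v\ge2$, since there $w^D_{s+1}>1/(s+v)$. So for $j\ge u+1$ we have $m\Delta_j=P(S=u,V\ge j-u)$, which is nonincreasing in $j$. Also the events $\{S<j\le S+V\}$ with $j\le u+1$ are almost surely disjoint, so $m\alpha_{u+1}\le1$.

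Conversely, under the stated conditions put mass $m\Delta_j$ at $(j-1,1)$ for $j\le u$, and mass $m(\Delta_{u+v}-\Delta_{u+v+1})$ at $(u,v)$ for $v\in[m]$, where $\Delta_{J+1}=0$. This measure has mass $m\alpha_{u+1}\le1$, meets every constraint with equality, and is supported where the pointwise inequality is tight. \qed

\section{Proof of Theorem~\ref{thm:closed}}\label{app:closed}

The following lemma converts a feasible measure of any mass into a law, by gathering false rejections into larger groups.

\begin{lemma}\label{lem:norm}
If some feasible measure has value $L$, then $F(\ba,m)\ge\psi(L)$.
\end{lemma}

\begin{proof}
Let $\nu$ be the measure, assume $L>0$, and put $\varepsilon=\sqrt L$. Discard the mass on $v=0$. Move the mass at each remaining $(s,v)$ to $(s,v')$, where $v'=m\wedge(v+\lfloor\varepsilon(s+v)\rfloor)\ge v$, and multiply it by $v/v'$. We have
\[
\frac v{v'}Y_k(s,v')\le Y_k(s,v),\qquad\frac v{v'}f(s,v')=\frac v{s+v'}\ge\frac{f(s,v)}{1+\varepsilon},\qquad\frac v{v'}\le\frac vm+\frac{f(s,v)}\varepsilon,
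\]
the last because $v+\lfloor\varepsilon(s+v)\rfloor\ge\varepsilon(s+v)$. So the new measure is feasible and has value at least $L/(1+\varepsilon)$. Since $\int v\,d\nu=\int Y_J\,d\nu\le m$, its mass is at most $1+L/\varepsilon=1+\varepsilon$. Dividing it by $1+\varepsilon$ completes the proof.
\end{proof}

\emph{The upper bound.} For $x\in[1,u+1]$ define weights by
\begin{equation}\label{wK}
w_j=\frac1{j\wedge x}\quad(j\le u),\qquad\sum_{d=1}^vw_{u+d}=\frac vx\wedge\frac mJ\quad(v\in[m]).
\end{equation}
They are nonnegative and nonincreasing. They satisfy \eqref{wcond}, because $x\le u+v$ and $v/(u+v)\le m/J$. Finally $m\sum_jw_j\Delta_j=K(\ba,m,x)$, so Lemma~\ref{lem:dual} gives $F(\ba,m)\le K(\ba,m)$.

\emph{The lower bound in Part 1.} Let $v_0=\lfloor(u+1)m/J\rfloor$, which lies in $[m]$ since $(u+1)m\ge u+m=J$ and $u+1\le J$. Let $y$ be the minimum of $\alpha_{u+d}/d$ over $d\in[v_0]$. For a minimizing $d$, the point $x=dJ/m$ lies in $[1,u+1]$, and $1/(j\wedge x)\le1/j+1/x$ gives
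\[
K(\ba,m)\le m\sum_{j\le u}\frac{\Delta_j}j+\frac{m\alpha_{u+d}}x=m\sum_{j\le u}\frac{\Delta_j}j+\frac{m^2y}J.
\]
The first term is the value of the feasible measure with mass $m\Delta_j$ at $(j-1,1)$, $j\le u$. The measure with mass $my$ at $(u,v_0)$ is also feasible, by the choice of $y$. Its value $myv_0/(u+v_0)$ is at least half the second term, because
\[
\frac mJ(u+v_0)=\frac{m(u+1)}J+\frac mJ(v_0-1)\le(v_0+1)+(v_0-1)=2v_0.
\]
One of the two measures thus has value at least $K(\ba,m)/3$, and Lemma~\ref{lem:norm} applies.

\emph{Part 2.} We show that $K(\ba,m,u+1)\le D(\ba,m)$, and we construct a feasible measure with value at least $K(\ba,m)$ and mass at most $m\alpha_{u+1}$. With the upper bound and Lemma~\ref{lem:norm}, this proves all the assertions. If $u=0$, then $K=D=J\alpha_1$ and mass $J\alpha_1$ at $(0,1)$ suffices. Assume $u\ge1$.

For $x=u+1$, the weights \eqref{wK} and \eqref{wD} agree for $j\le u$. The sums $C_v=\sum_{d\le v}(w_{u+d}-w^D_{u+d})$ are nonnegative, with $C_m=0$. By convexity,
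\[
K(\ba,m,u+1)-D(\ba,m)=m\sum_{v=1}^{m-1}C_v(\Delta_{u+v}-\Delta_{u+v+1})\le0.
\]

For $y\in[\Delta_{u+1},\Delta_J]$ let $z(y)=\min_{0\le d\le m}(\alpha_{u+d}-yd)$. This function is continuous, concave and nonincreasing, and $z(\Delta_{u+1})=\alpha_u$ by convexity. The term $d=0$ can be dropped from the minimum, so $z(y)+y$ is nonincreasing and at most $\alpha_{u+1}$. Convexity also gives $\alpha(u+k)=\max_y\{z(y)+yk\}$ for real $k\in[0,m]$. For $h\in[1/(u+1),1]$ define
\[
g(y,h)=hz(y)+\frac{ym}J+\sum_{j\le u}\Delta_j\Big(\frac1j-h\Big)^+.
\]
Then $\max_yg(y,h)=K(\ba,m,1/h)/m$. A continuous function on a product of compact intervals that is concave in $y$ and convex in $h$ satisfies $\max_y\min_h=\min_h\max_y$ (Sion, 1958). Hence
\[
\max_y\min_hg(y,h)=K(\ba,m)/m.
\]
Fix the smallest maximizer $y$ and write $z=z(y)$. On the interval where $z(\cdot)\le0$, the minimum over $h$ is attained at $h=1$ and equals $z(y)+ym/J$, which is nonincreasing in $y$. Since $z(\Delta_{u+1})>0$, the smallest maximizer therefore has $0\le z\le\alpha_u$.

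Put $\mu_j=(\alpha_j\wedge z)-(\alpha_{j-1}\wedge z)$. Place mass $m\mu_j$ at $(j-1,1)$ for $j\le u$, and mass $my$ at $(u,m)$. The integral of $Y_k$ is $m(\alpha_k\wedge z)$ for $k\le u$, and is $m(z+yd)\le m\alpha_{u+d}$ for $k=u+d$. So the measure is feasible, and its mass is $m(z+y)\le m\alpha_{u+1}$. Choose $i\in[u]$ with $\alpha_{i-1}\le z\le\alpha_i$. The value of the measure is
\[
m\left(\frac zi+\sum_{j<i}\Delta_j\Big(\frac1j-\frac1i\Big)+\frac{ym}J\right)=m\,g(y,1/i)\ge K(\ba,m),
\]
as required. \qed

\section{Proof of Theorem~\ref{thm:bh}}

Here $u=J-m_0$, and \eqref{C1} reads $EY_k(S,V)\le ck$.

\emph{The upper bound.} Put $n_0=m_1\vee1$, $n_1=u\vee1$, $\zeta=(n_0/n_1)^c\in(0,1]$ and $\lambda=1-\zeta+\zeta\log\zeta\ge0$. The function
\[
w(t)=\begin{cases}1/n_0,&0<t\le n_0,\\ \zeta/t,&n_0<t\le n_1/\zeta,\\ n_1/t^2,&t>n_1/\zeta\end{cases}
\]
is nonincreasing, and $\int_0^\infty w=2-\lambda+\zeta\log(n_1/n_0)$. We claim that
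\begin{equation}\label{tangent}
1-\frac sr\le\lambda+\int_s^rw\qquad\text{for }n_0\le s\le n_1,\ r\ge s.
\end{equation}
For $r\le n_1/\zeta$ this is the inequality $\zeta\log(t/\zeta)\le t-\zeta$ at $t=s/r$. Beyond $n_1/\zeta$, the derivative in $r$ of the left side is $s/r^2\le w(r)$, so \eqref{tangent} continues to hold.

Next we show that
\begin{equation}\label{point}
f(S,V)\le\lambda+\int_S^{S+V}w+\frac W{n_0}.
\end{equation}
We may assume $V\ge1$. If $S\ge n_0$, use \eqref{tangent}. If $S<n_0$ and $m_1=0$, then $S=0$ and the integral is at least one. Otherwise $S<n_0=m_1$, and by \eqref{ST}
\[
f(S,V)-f(n_0,V)=\frac{V(n_0-S)}{(S+V)(n_0+V)}\le\frac{n_0-S}{n_0}\le\frac W{n_0}.
\]
Then \eqref{point} follows from \eqref{tangent} with $s=n_0$, since $\int_{n_0}^{n_0+V}w\le\int_S^{S+V}w$.

Take expectations in \eqref{point}, using \eqref{abel} with $w_j=\int_{j-1}^jw$, and $EW=EY_J(T,W)\le m_1\rho_2$. As $c\log(n_1/n_0)=-\log\zeta$, we obtain
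\[
Ef(S,V)\le\lambda+2c-\zeta\log\zeta+\rho_2\bm1\{m_1>0\}=1-\zeta+2c+\rho_2\bm1\{m_1>0\}.
\]
Finally $n_1/n_0\le2\kappa$ gives $\zeta\ge2^{-c}\kappa^{-c}\ge\kappa^{-c}-c$, and $c\le\rho_1$.

\emph{The lower bound.} Assume $\kappa>1$ and put $\xi=\kappa^c$. Define a strictly increasing sequence of integers by
\[
s_0=m_1,\qquad s_i=\lfloor\xi(s_{i-1}+1)\rfloor\wedge(s_{i-1}+m_0).
\]
Let $I$ be the first index with $s_I>u$, so $s_I\le J$. At most $J/m_0$ of the $I$ steps have length $m_0$. Every other step multiplies $s_i+1$ by more than $\xi$. Since $(s_{I-1}+1)/(s_0+1)\le\kappa$, at most $1/c$ of the first $I-1$ steps are of this second kind. Hence $I\le1+1/c+J/m_0\le(1+2\rho_1)/c$.

Let $(S,V)=(s_{i-1},s_i-s_{i-1})$ with probability $c/(1+2\rho_1)$ for each $i\in[I]$, and $(S,V)=(m_1,0)$ otherwise. Take $W=0$ and $U=S-m_1$. The intervals $(s_{i-1},s_i]$ are disjoint, so \eqref{C1} holds, and \eqref{C2} is trivial.

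Put $\omega=(1-1/\xi)/\log\xi\le1$. Concavity in $\log t$ gives $1-1/t\ge\omega\log t$ for $1\le t\le\xi$. Applying this at $t=s_i/(s_{i-1}+1)$,
\[
1-\frac{s_{i-1}}{s_i}=\Big(1-\frac{s_{i-1}+1}{s_i}\Big)+\frac1{s_i}\ge\omega\log\frac{s_i}{s_{i-1}+1}+\omega\log\frac{s_i+1}{s_i}.
\]
The right side sums over $i\in[I]$ to at least $\omega\log\kappa=(1-\kappa^{-c})/c$. Multiplying by $c/(1+2\rho_1)$ proves Part~1.

\emph{Part 2.} We have $\max_m(m/J)\log(J-m+1)\sim\log J$, as is seen by taking $J-m=\lfloor J/\log J\rfloor$. If $\rho_1=\tau/\log J$ with $\tau>0$ fixed, Part~1 with $m_1=0$ therefore gives $F(\ba)\to1-e^{-\tau}$. The first assertion follows because $F(\ba)$ is nondecreasing in $\rho_1$. The second follows from $D(\ba,m)=\rho_1(m/J)(H_{J-m}+m/J)$, which gives $D(\ba)\sim\rho_1\log J$. \qed

\section{Proof of Theorem~\ref{thm:larger}}

\emph{Part 1.} For $0\le u<J$ put
\[
d(u)=\frac{D(\ba,J-u)}{J-u}=\alpha_1+\sum_{i=2}^J\Delta_i\frac{(i-1)\wedge u}{i(i-1)},\qquad\sigma(u)=\frac q{J-u}-d(u)\ge0.
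\]
The differences $\sigma(v)-\sigma(v-1)$ are nondecreasing in $v$, and $e_v$ is their positive part. Hence
\begin{equation}\label{slack}
\sum_{v=1}^ue_v=\sigma(u)-\min_{0\le v\le u}\sigma(v)\le\sigma(u).
\end{equation}
Let $\delta_j=\sum_{v\le\ell(j)}(v+1)e_v$, with $\ell(0)=0$. The function $\ell$ is nondecreasing, so $\ba^*$ is a vector of step values with $\alpha^*_j\ge\alpha_j$. Taking $m=J-j+1$ in the definition of $\ell$ shows that $\ell(j)\le j-1$.

Fix $m\in[J]$, and let $w$ be the weights \eqref{wK} with $x=u+1$. If $w_j>0$, then
\[
j-1<u+\frac{(u+1)m}J=J-\frac{m(m-1)}J,
\]
so $\ell(j)\le u$. For such $j$ we have $w_j\le1/(j\wedge(u+1))\le1/(\ell(j)+1)$, and therefore
\[
w_j(\delta_j-\delta_{j-1})\le\sum_{\ell(j-1)<v\le\ell(j)}e_v.
\]
Summing over these $j$ and using \eqref{slack} gives $\sum_jw_j(\delta_j-\delta_{j-1})\le\sigma(u)$. The middle expression in \eqref{abel} is nondecreasing in each step value. So, by Lemma~\ref{lem:dual} and Theorem~\ref{thm:closed},
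\[
F(\ba^*,m)\le K(\ba,m,u+1)+m\sigma(u)\le D(\ba,m)+m\sigma(u)=q.
\]

For strictness, note that $d(u)/u$ is strictly decreasing, and that $u(J-u)$ is nonincreasing over integers $u\ge\lfloor J/2\rfloor$. On that range $D(\ba,J-u)$ is thus strictly decreasing and $\sigma$ is strictly increasing, so $e_v>0$ for $v>J/2$. If $j\ge3J/4+2$, then $J(J-j+1)<(J/2)(J/2-1)$. This gives $\ell(j)>J/2$, and hence $\delta_j>0$.

\emph{Part 2.} Exchanging the order of summation,
\[
\sum_{v=1}^{J-1}(v+1)\sum_{i>v}\frac{\Delta_i}{i(i-1)}\le\sum_{i\ge2}\Delta_i\le\alpha_J.
\]
So $\delta_j$ is within $\alpha_J$ of $q\sum_{v\le\ell(j)}(v+1)/\{(J-v)(J-v+1)\}$. For $j=\lceil tJ\rceil$ we have $\ell(j)/J\to p=1-\sqrt{1-t}$, and this Riemann sum tends to $q\int_0^px(1-x)^{-2}dx=q\phi(t)$. With $y=-\frac12\log(1-t)\ge t/2$, we have $\phi(t)=e^y-1-y\ge t^2/8$.

\emph{Part 3.} The rescaled BH values are $\rho j/J$ with $\rho\sim q/\log J$. Take $u=\lceil tJ\rceil$. The measure with mass $m(\alpha_j'-\alpha'_{j-1})$ at $(j-1,1)$, $j\le u$, is feasible for $\ba'$. Its value is
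\[
L=m\left(\sum_{j<u}\frac{\alpha_j'}{j(j+1)}+\frac{\alpha_u'}u\right)\ge(1-t)\Big(q+\frac{\alpha_u'}t\Big)+o(1).
\]
Lemma~\ref{lem:norm} gives $\psi(L)\le q$, that is, $L\le q/(1-\sqrt q)^2$. Rearranging proves the claim. \qed

\section{Proofs of Theorems~\ref{thm:pfdr} and~\ref{thm:trunc}}

\emph{Theorem~\ref{thm:pfdr}.} By \eqref{C1}, $E[Y_k(S,V)\mid R>0]\le m_0\alpha_k/\gamma_1$. The conditional law of $(S,V)$ is thus feasible for $\ba/\gamma_1$, which gives the first inequality.

Let $\nu$ be an optimal law for $\ba/\gamma_1$. The law equal to $\gamma_1\nu$ plus mass $1-\gamma_1$ at $(0,0)$ is feasible for $\ba$, which gives the second inequality. If $m_0<J$, first move any mass of $\nu$ at $(0,0)$ to $(1,0)$, which changes neither its feasibility nor its value. The mixture then has $P(R>0)=\gamma_1$ and conditional law $\nu$, and Theorem~\ref{thm:exact} realizes it with $m_1=0$. The proof for pFNR is symmetric. \qed

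\medskip
\emph{Theorem~\ref{thm:trunc}.} For Part~1, the rank argument of Appendix~\ref{app:exact} applies with \eqref{typeItr} in place of \eqref{typeI}. For the converse, use statistics that are constant in time. Put $S$ of the streams that are not true at $b_1$, put $V$ randomly ordered true streams at $b_{S+1},\ldots,b_{S+V}$, and put all other streams below $b_J$. Condition \eqref{typeItr} is verified as before. The proof of \eqref{pfdr} used only \eqref{C1}.

For Part~2, apply this construction to an optimal law, with $b_k=-\alpha_k$ and with $p_j=1$ for the hypotheses not to be rejected. A null $p$-value then has a distribution function $\Phi$ with $\Phi(x)\le x$ on $[0,1]$. Replace it by $\Phi(p_j-)+Z\{\Phi(p_j)-\Phi(p_j-)\}$, where $Z$ is an independent uniform variable. The new $p$-value is uniform and at most $p_j$. This cannot decrease $V$. It leaves $S$ unchanged, since $p$-values equal to $\alpha_1$ are always rejected and those equal to one never are. The FDR is therefore at least $F(\ba,m_0)$, and by Part~1 it is equal to it.

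For Part~3, use induction along the original rejections. Suppose the $r$th is of $H^{(j)}$ at time $n$, so that $\Lambda^{(j)}(n)\ge B_r^{(j)}$. By the induction hypothesis, the new procedure has made at least $r-1$ rejections by the end of time $n$. If stream $j$ were still active, its statistic would be below its current critical value, which is at most $B_r^{(j)}$. This is a contradiction. \qed

\section{Proof of Proposition~\ref{prop:ex}}

The weights \eqref{wD} are all at least $u/\{J(J-1)\}$. Taking $u=\lfloor J/2\rfloor$ gives $D(\ba)\ge\alpha_J/4$ for all step values, and $\alpha_J=1$ in both parts.

In Part~1, $K(\ba,m,1)\le J\varepsilon$ for $m\ge2$, and $K(\ba,1,J)\le\varepsilon+1/J$. Hence $\limsup_{\varepsilon\to0}F(\ba)\le1/J$.

In Part~2, write $n=J-j+1$. For $n>qJ$,
\[
\alpha_j\le\frac1n\log\frac n{n-qJ}\le\frac{qJ}{n(n-qJ)}.
\]
Fix $\eta\in(0,1-q)$, and let $i=\lfloor\sqrt J\rfloor$ and $k=\lfloor(1-q-\eta)J\rfloor$. Then $J\alpha_i\le q/(1-q)+o(1)$ and $J\alpha_k\le1/\eta$. For large $J$, considering the cases $s<i$, $i\le s\le k-i$ and $s>k-i$ in turn shows that
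\[
f(s,v)\le Y_i(s,v)+\frac{Y_k(s,v)}i+\Big(1-\frac{k-i}J\Big)\bm1\{s>k-i\}\quad\text{on }\Omega_m.
\]
Under a feasible law, the middle term has expectation at most $1/(\eta i)\to0$. If $u\le k-i$, the last term vanishes and $F(\ba,m)\le q/(1-q)+o(1)$. Otherwise $m/J\le q+\eta+o(1)$, and
\[
F(\ba,m)\le(q+\eta)\Big(\frac q{1-q}+1\Big)+o(1)=\frac{q+\eta}{1-q}+o(1).
\]
Both estimates are uniform in $m$. Letting $\eta\to0$ completes the proof. \qed

\end{document}
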